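\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fk}{\mathcal{F}_k}
\newcommand{\Dh}{\hat D}
\newcommand{\one}{\hat{\mathbf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adaptive Scaling with a Short Memory Is Slower Than SGD:\\
Exact Rates for Stochastic Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case rate on smooth convex problems of stochastic gradient methods that scale each coordinate by a moving average of the Hessian diagonal, such as OASIS. Let $L$ be the smoothness constant, $\sigma^2$ the gradient variance, $R$ the radius of the initial level set and $\beta_2\le 1-1/T$ the averaging parameter. For large $T$ and a truncation level proportional to $L$, the best possible error after $T$ steps is of order
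\[
\min\big\{(L\sigma^2R^4/T)^{1/3},\ \sigma R\sqrt{1-\beta_2}\big\}.
\]
For every fixed $\beta_2$, these methods therefore need order $\varepsilon^{-3}$ steps to reach accuracy $\varepsilon$, while SGD needs $\varepsilon^{-2}$. The lower bound holds with exact Hessian diagonals and bounded symmetric noise. It holds for every learning rate chosen from the past, even with full knowledge of the objective, and averaging the iterates does not improve the exponent. It also applies to the delayed form of RMSProp that was proposed to repair Adam. The cause is a ratchet effect: a preconditioner that reacts to the current position turns zero-mean noise into a steady drift uphill.
\end{abstract}

\section{Introduction}

This paper studies stochastic methods for problems of the form
\begin{equation}
\min_{w\in\R^d}F(w):=\E_\xi[F_\xi(w)],
\end{equation}
where $F$ is convex and smooth and only unbiased estimates of its gradient are available. On this class, stochastic gradient descent (SGD) has error $O(T^{-1/2})$ after $T$ steps, and this order is optimal \cite{lan}.

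In practice the stochastic gradient is usually divided, coordinate by coordinate, by a moving average of a local statistic. AdaHessian \cite{yao} and the OASIS algorithm of Jahani et al.\ \cite{oasis} use estimates of the Hessian diagonal. The aim is to adapt to curvature and, in OASIS, to remove the need to tune the learning rate. Jahani et al.\ analyze their stochastic method with a fixed learning rate on strongly convex and on nonconvex problems. They do not treat the stochastic convex case, and they list the stochastic regime with an adaptive learning rate as their first open direction. They also note that their guarantees do not improve on those of unscaled methods.

One might at least expect such scaling to be harmless. If the preconditioner has bounded eigenvalues and does not depend on the current sample, then the expected step is a descent direction, and the nonconvex guarantee of SGD survives up to constants. We show that the convex guarantee does not survive, and we find the exact loss. Our contributions are as follows.

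\begin{itemize}[leftmargin=12pt]
\item \textbf{\textit{Lower Bound for Every Learning Rate.}} For every fixed $\beta_2$, stochastic OASIS has worst-case error $\Omega(T^{-1/3})$ under any schedule or adaptive rule (Theorem~\ref{thm:lower}). The same holds for AdaHessian scaling and for delayed RMSProp.
\item \textbf{\textit{No Gain from Averaging.}} For the Hessian-based methods, the order $T^{-1/3}$ holds with high probability on the whole convex hull of the iterates (Theorem~\ref{thm:hull}).
\item \textbf{\textit{Exact Dependence on the Memory.}} We prove matching upper bounds (Theorem~\ref{thm:upper} and Corollary~\ref{cor:exact}). A memory $1/(1-\beta_2)$ below $T^{2/3}$ does not help at all. A memory of order $T$ is necessary and sufficient to recover the rate of SGD.
\item \textbf{\textit{A Larger Noise Floor.}} On $\mu$-strongly convex problems, the neighborhood of convergence obtained in \cite{oasis} is $L/\mu$ times that of SGD. We show that the algorithm really incurs this factor (Theorem~\ref{thm:sc}).
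\end{itemize}

\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_D^2=x^TDx$, $\odot$ for the entrywise product, and $x_+=\max\{x,0\}$. Throughout, $\rho=1-\beta_2\in(0,1]$. The letters $c$ and $C$ denote positive absolute constants.

\section{Related Work}\label{sec:related}

We consider the update
\begin{equation}\label{eq:update}
w_{k+1}=w_k-\eta_k\Dh_k^{-1}g_k,
\end{equation}
where $g_k$ is a stochastic gradient at $w_k$ and $\eta_k$ is the learning rate. In the three methods below, $\Dh_k$ is diagonal with entries $\max\{|D_{k,i}|,\alpha\}$, and squares are taken entrywise.
\begin{itemize}[leftmargin=32pt]
\item[(M1)] OASIS \cite{oasis}: $D_k=(1-\rho_k)D_{k-1}+\rho_kv_k$.
\item[(M2)] AdaHessian scaling \cite{yao}, without momentum: $D_k^2=(1-\rho_k)D_{k-1}^2+\rho_kv_k^2$.
\item[(M3)] Delayed RMSProp: as (M2), with $v_k=g_{k-1}$ and an extra sample $g_{-1}$ drawn at $w_0$.
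\end{itemize}
Here $\rho_0=1$. For $k\ge1$ we have $\rho_k=\rho$ under warmstarting, and $\rho_k=\rho/(1-\beta_2^{k+1})$ under bias correction. Our lower bounds use only $\rho_k\in[\rho,1]$. In (M1) and (M2), $v_k$ is either the exact diagonal of $\nabla^2F(w_k)$ or Hutchinson's estimate \cite{bekas}. The latter is the mean of a fixed number of vectors $\zeta\odot\nabla^2F_\xi(w_k)\zeta$ with fresh Rademacher probes $\zeta$, optionally clipped entrywise to $[-L,L]$.

\smallskip\noindent{\bf Bounded Eigenvalues.} Many analyses of stochastic second-order methods use only that $\alpha I\preceq\Dh_k\preceq\Gamma I$ and that $\Dh_k$ is independent of the current sample \cite{byrd,wang,oasis}. They rest on the descent lemma. On convex problems this type of argument gives the order $T^{-1/3}$ \cite{bach,fatkhullin}, which is not tight for SGD. Our results show that it is tight for scaled methods. Analyses based on the distance to a solution require the metric to settle \cite{combettes}, and averaging parameters close to one are used in \cite{defossez,beznosikov}. We show that a condition of this kind is necessary for the optimal convex rate.

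\smallskip\noindent{\bf Negative Results.} The closest earlier result is that of Reddi et al.\ \cite{reddi}: Adam and RMSProp can fail to converge on convex problems. Their example uses rare large gradients, which inflate their own denominator. This led to methods that separate the preconditioner from the current sample \cite{zhou,savarese,adopt}. In particular, ADOPT \cite{adopt}, whose basic form without momentum is (M3), attains the optimal nonconvex rate for every $\beta_2$. The effect studied here remains after this separation. Recent work gives lower bounds for AdaGrad on stochastic convex problems \cite{ou} and worst-case bounds for stochastic preconditioners under heavy tails \cite{fang}. We know of no earlier polynomial separation between (M1)--(M3) and SGD on smooth convex problems.

\smallskip\noindent{\bf Noise-Induced Drift.} That position-dependent coefficients can turn noise into transport is a classical idea in physics \cite{buttiker,reimann}, and we borrow the word ``ratchet'' from there. A different drift, that of SGD along a manifold of minimizers, is studied in \cite{li}.

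\section{The Ratchet}\label{sec:ratchet}

We first describe a process in three variables that drifts upward. We then build a convex function on which the methods follow this process.

\subsection{The Basic Process}

Think of particles $x_1,x_2$ tied by a spring to a particle $z$. Suppose the preconditioner makes $x_j$ heavy when it is above $z$ and light when it is below. In the first case the spring mostly pulls $z$ up, and in the second it quickly pulls $x_j$ up. Noise keeps stretching the spring, so the system climbs.

Informally, a step size $t$ produces an upward force of order $\sigma\sqrt{tL}$. To descend a slope $\varepsilon/R$, one needs $t\lesssim\varepsilon^2/(L\sigma^2R^2)$. To travel a distance $R$, one needs $tT\gtrsim R^2/\varepsilon$. Together these suggest $T\gtrsim L\sigma^2R^4/\varepsilon^3$.

To make this precise, fix $\lambda,b,\delta,\sigma_0>0$ and put
\[
s=(x_1-z,\ x_2-z),\qquad \ell=b/\lambda,\qquad G(s)=\sqrt{\|s\|^2+\ell^2}.
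\]
The spring is either \emph{saturating}, $\varphi(s)=b(G(s)-\ell)$, or \emph{linear}, $\varphi(s)=\frac\lambda2\|s\|^2$. In both cases $0\preceq\nabla^2\varphi\preceq\lambda I$. We write $f_k=\nabla\varphi(s_k)\in\R^2$.

\begin{definition}\label{def:ratchet}
A process $(x_{k,1},x_{k,2},z_k)$ adapted to a filtration $(\Fk)$ is a \emph{ratchet} if the following hold for $j=1,2$. The $\xi_{k,0},\xi_{k,1},\xi_{k,2}$ are independent uniform signs, independent of $\Fk$. All other quantities with index $k$ are $\Fk$-measurable.
\begin{itemize}[leftmargin=30pt]
\item[(R1)] For some $t_k\ge0$, $p_{k,j},q_k\in[0,2]$, $e_k\in\R^3$, $\nu_{k,j}\ge\sigma_0$ and $\nu_{k,0}\ge0$,
\begin{align*}
x_{k+1,j}&=x_{k,j}-t_k\big(p_{k,j}f_{k,j}+e_{k,j}+\nu_{k,j}\xi_{k,j}\big),\\
z_{k+1}&=z_k-t_k\big(-q_k(f_{k,1}+f_{k,2})+e_{k,0}+\nu_{k,0}\xi_{k,0}\big).
\end{align*}
\item[(R2)] There is a memory $u_k\in[0,1]^2$ with $u_{-1}=0$ and $u_k=(1-\rho_k')u_{k-1}+\rho_k'\chi_k$, where $\rho_k'\in[\rho,1]$. The signal $\chi_{k,j}\in[0,1]$ equals $1$ if $s_{k,j}>\delta$ and $0$ if $s_{k,j}<-\delta$.
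\item[(R3)] Call $j$ \emph{settled} if $s_{k,j}>\delta$ and $u_{k-1,j}\ge\frac{19}{20}$, or if $s_{k,j}<-\delta$ and $u_{k-1,j}\le\frac1{20}$. If $j$ is settled, then $\operatorname{sign}(s_{k,j})(q_k-2p_{k,j})\ge\frac14$.
\end{itemize}
\end{definition}

We measure the height of a ratchet by the potential
\begin{equation}\label{eq:V}
V_k=Y_k+a\ip{u_{k-1}}{s_k}+a\,(G(s_k)-\ell),\qquad Y=z+2x_1+2x_2,\qquad a=\tfrac1{128}.
\end{equation}
The first term gains when the preconditioner has caught up with the signal. The second gains while it is catching up. The third gains from the noise of large steps, because a random walk in the plane tends to move away from the origin. This is why we use two particles $x_j$.

\subsection{Planting the Signal in the Hessian Diagonal}\label{sec:plant}

Let $h=L/32$ and $R_0=R/2$. We spread each particle over a block of $m$ coordinates. For $y=(X_0,X_1,X_2)\in(\R^m)^3$ and $\one=m^{-1/2}(1,\dots,1)$, put
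\[
z=\ip{\one}{X_0},\qquad x_j=\ip{\one}{X_j}\ \ (j=1,2),\qquad r_j=X_j-\ip{\one}{X_j}\one\ \ (j=0,1,2).
\]
Let $\omega(r)=\sqrt{1+\|r\|^2}-1$. Fix $\Psi\in C^\infty(\R)$ with $\Psi=0$ on $(-\infty,0]$, $\Psi'=1$ on $[1,\infty)$ and $0\le\Psi''\le2$. Define
\begin{equation}\label{eq:H}
H(y)=\varphi(s)+h\delta^2\Big[\sum_{j=0}^2\omega(r_j/\delta)+3\sum_{j=1}^2\Psi\big(s_j/\delta+\omega(r_j/\delta)\big)\Big].
\end{equation}
The second term has a gradient of size $O(h\delta)$, which will be negligible. Near $r_j=0$, however, it switches the Hessian diagonal on block $j$ between about $h$ and $4h$ according to the sign of $s_j$.

The objective consists of $n$ copies and a weak pull toward the origin:
\begin{equation}\label{eq:F}
F(w)=\frac1n\sum_{i=1}^nH(y^i)+\psi(w),\qquad w=n^{-1/2}(y^1,\dots,y^n).
\end{equation}
We take $n=1$ except in Theorem~\ref{thm:hull}. The pull is $\psi(w)=\gamma\big(\sqrt{\|w\|^2+R_0^2}-R_0\big)$, except in Theorem~\ref{thm:sc}, where $\psi(w)=\frac\mu2\|w\|^2$. In both cases $\nabla\psi(w)=\mu_\psi(w)w$ for a scalar $\mu_\psi(w)>0$. The sample functions are
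\begin{equation}\label{eq:sample}
F_\xi(w)=F(w)+\frac{\sigma_1}{n}\sum_{i=1}^n(\xi_1^ix_1^i+\xi_2^ix_2^i),
\end{equation}
with independent uniform signs $\xi^i_j$. One sample is drawn per step.

\section{Theoretical Analysis}

We state the assumptions and two lemmas, and then treat adaptive and fixed learning rates in turn. All proofs are in Appendix~\ref{app}.

Let $\Fk$ be generated by the gradients drawn before step $k$, the matrices $\Dh_0,\dots,\Dh_k$ with the data used to form them, and an independent random seed. A learning-rate rule is \emph{admissible} if each $\eta_k\ge0$ is $\Fk$-measurable. Such a rule may depend on $F$. It may also stop the run by setting all later rates to zero.

\begin{assumption}\label{as:F}
(Convex and $L$-smooth). The function $F$ is twice continuously differentiable, $0\preceq\nabla^2F\preceq LI$, and $F$ attains its minimum $F^*$ at a point $w^*$. Moreover, $\|w-w^*\|\le R$ whenever $F(w)\le F(w_0)$.
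\end{assumption}

\begin{assumption}\label{as:g}
(Bounded variance). $\E[g_k\mid\Fk]=\nabla F(w_k)$ and $\E[\|g_k-\nabla F(w_k)\|^2\mid\Fk]\le\sigma^2$.
\end{assumption}

The first lemma is the core of the paper. For the saturating spring it holds in every state and for every step size.

\begin{lemma}\label{lem:drift}
(Drift of a ratchet). Let $b\le2^{-14}\sigma_0\sqrt\rho$. If the spring is linear, suppose also that $t_k\lambda\le\rho/12800$. Then every ratchet satisfies
\[
\E[V_{k+1}-V_k\mid\Fk]\ \ge\ t_k\Big(\frac b{16}-4\|e_k\|-10\lambda\delta\Big)-\frac{4b^3}{\lambda\sigma_0^2}-\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:real}
(The methods form a ratchet). Let $\lambda\le h$, $\mu_\psi\le h/100$ and $\delta\le R_0$. Then \eqref{eq:F} is convex, $C^\infty$ and $L$-smooth, $F\ge\psi\ge0=F(0)$, and the gradient variance is $2\sigma_1^2$.

Fix $T$, $\bar\eta<\infty$, all parameters except $m$, and the initial values of $x_1,x_2,z$. Run (M1) or (M2) with $\alpha\le L/40$, starting with all $r_j=0$. There is $B<\infty$ such that, for every $\pi>0$ and all large $m$, each admissible rule with $\eta_k\le\bar\eta$ has a stopping time $\tau$ with the following properties.
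\begin{enumerate}[noitemsep]
\item $\Pr(\tau<T)\le\pi$, and the stopped run $\tilde w_k=w_{\min\{k,\tau\}}$ satisfies $\|\tilde w_k\|\le B$ for $k\le T$.
\item Up to time $T$, each copy $y_k$ of the stopped run is a ratchet with $\sigma_0=\sigma_1/5$ and
\[
t_k=\tfrac{\eta_k}{h}\mathbf 1_{k<\tau},\quad p_{k,j}\ge\tfrac15,\quad\nu_{k,j}=p_{k,j}\sigma_1,\quad\nu_{k,0}=0,\quad\|e_k\|\le2\mu_\psi(\tilde w_k)\|y_k\|+20h\delta .
\]
\end{enumerate}
With exact diagonals, the second property holds with $\tau=\infty$, with $m$ an absolute constant, and with no bound on $\eta_k$.
\end{lemma}

\subsection{Adaptive Learning Rate}

The following theorem is our main result.

\begin{theorem}\label{thm:lower}
Let $L,\sigma,R>0$, $T\ge1$, $\beta_2\in[0,1)$ and $\bar\eta<\infty$. Consider (M1) or (M2) with $\alpha\le L/40$, or (M3) with $\alpha\le\sigma/7$. There is a problem satisfying Assumptions \ref{as:F} and \ref{as:g} on which every admissible rule with $\eta_k\le\bar\eta$ has
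\[
\E[F(w_T)-F^*]\ \ge\ c\,\min\Big\{\Big(\frac{L\sigma^2R^4}{T}\Big)^{1/3},\ \sigma R\sqrt{1-\beta_2},\ LR^2\Big\}.
\]
With exact diagonals, and for (M3), the bound $\bar\eta$ is not needed and the dimension is an absolute constant.
\end{theorem}

\begin{remark}
We make three comments on Theorem~\ref{thm:lower}.
\begin{enumerate}[noitemsep]
\item For (M1) and (M2), the problem is an average of four convex $L$-smooth functions that differ by linear terms. It therefore does not matter whether the gradient and the Hessian use the same sample.
\item The adaptive rule of stochastic OASIS uses the current sample only through $\nabla F_\xi(w_k)-\nabla F_\xi(w_{k-1})$. Here this difference does not depend on $\xi$. Hence that rule is admissible, and so are its damped and scheduled variants in \cite{oasis}.
\item With Hutchinson's estimate, $\bar\eta$ affects only the dimension of the hard problem.
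\end{enumerate}
\end{remark}

The next theorem shows that the exponent is not due to rare events, and that no way of averaging or selecting iterates improves it.

\begin{theorem}\label{thm:hull}
Fix $L,\sigma,R,\bar\eta>0$ and $\beta_2\in[0,1)$, and consider (M1) or (M2) with $\alpha\le L/40$. There is $c'>0$, depending only on $L,\sigma,R,\bar\eta,\beta_2$, with the following property. For every $T$ there is a problem satisfying Assumptions \ref{as:F} and \ref{as:g} on which every admissible rule with $\eta_k\le\bar\eta$ has, with probability at least $0.99$,
\[
F(w)-F^*\ge c'\,T^{-1/3}\qquad\text{for all }w\in\operatorname{conv}\{w_0,\dots,w_T\}.
\]
\end{theorem}

\subsection{Fixed Learning Rate}

\noindent{\bf Convex.} The upper bounds hold for general, possibly non-diagonal, preconditioners. Their proofs adapt the standard arguments cited in Section~\ref{sec:related}.

\begin{theorem}\label{thm:upper}
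Suppose that Assumptions \ref{as:F} and \ref{as:g} hold. Let $\Dh_k$ in \eqref{eq:update} be $\Fk$-measurable with $0\prec\alpha I\preceq\Dh_k\preceq\Gamma I$, and put $\kappa=\Gamma/\alpha$.
\begin{enumerate}
\item With $\eta_k=\alpha\min\{\frac1{2L},(\frac{\kappa R^2}{L\sigma^2T^2})^{1/3}\}$,
\[
\E[F(w_T)-F^*]\le\frac{16\kappa LR^2}{T}+12\Big(\frac{\kappa^2L\sigma^2R^4}{T}\Big)^{1/3}.
\]
\item Suppose also that $\Dh_{k+1}\preceq(1+\vartheta)\Dh_k$, and let $K=\min\{T,\lceil1/\vartheta\rceil\}$. Use $\eta_k=\alpha\min\{\frac1{2L},\frac R\sigma\sqrt{\kappa/K}\}$, and stop at an independent time $J\in\{0,\dots,K-1\}$ with $\Pr(J=k)\propto(1+\vartheta)^{-k}$. Then
\[
\E[F(w_J)-F^*]\le\frac{6\kappa LR^2}{K}+4\sigma R\sqrt{\frac\kappa K}.
\]
\end{enumerate}
\end{theorem}

SGD is the case $\kappa=1$, $\vartheta=0$, $K=T$ of the second part. Combining Theorems \ref{thm:lower} and \ref{thm:upper} gives the exact rate of the scaled methods.

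\begin{corollary}\label{cor:exact}
Consider (M1) or (M2) with warmstarting and $\alpha=L/40$, using exact diagonals or clipped Hutchinson estimates. Let $T\ge\max\{(LR/\sigma)^4,(\sigma/(LR))^2\}$ and $\beta_2\le1-1/T$. Then, up to absolute constants,
\[
\inf_{\text{rules}}\ \sup_{\text{problems}}\ \E[F(w_T)-F^*]\ \asymp\ \min\Big\{\Big(\frac{L\sigma^2R^4}{T}\Big)^{1/3},\ \sigma R\sqrt{1-\beta_2}\Big\}.
\]
The infimum is over admissible rules bounded by any fixed $\bar\eta\ge1$, and the supremum is over problems satisfying Assumptions \ref{as:F} and \ref{as:g}.
\end{corollary}

\noindent{\bf Strongly Convex.} The last theorem shows that the methods climb away from the minimizer even when they start there.

\begin{theorem}\label{thm:sc}
Let $0<\mu\le L/3200$, $0<\eta\le\frac12$ and $T\ge L/(\eta\mu)$. Consider (M1) or (M2) with $\alpha\le L/40$ and $\eta_k=\eta$. There is an $L$-smooth, $\mu$-strongly convex problem satisfying Assumption~\ref{as:g} on which, starting from $w_0=w^*$,
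\[
\frac1T\sum_{k=0}^{T-1}\E[F(w_k)-F^*]\ \ge\ c\,\min\{\eta,1-\beta_2\}\,\frac{\sigma^2}{\mu}.
\]
\end{theorem}

For small $\eta$, Theorem 4.17 of \cite{oasis} bounds this quantity by $\eta\Gamma L\sigma^2/(\alpha^2\mu)$. That bound is therefore tight when $\alpha\asymp\Gamma\asymp L$ and $\eta\le1-\beta_2$. For SGD with the comparable step size $\eta/L$, the same quantity is at most $\eta\sigma^2/L$, by \eqref{eq:fejer} below.

\section{Final Remarks}

Bounded eigenvalues and independence from the current sample do not make a preconditioner safe on stochastic convex problems. If it follows the local curvature with a fixed memory, the worst-case complexity rises from $\varepsilon^{-2}$ to $\varepsilon^{-3}$, whatever admissible learning rate is used. Taking $\beta_2=1-1/T$ restores the rate of SGD.

These are worst-case statements, and we have not optimized the constants. Three questions remain open: (1) whether the same rates hold with gradient momentum; (2) how they change under a uniform Lipschitz bound on the Hessian, since the third derivatives of our functions grow with $T$; and (3) how large the drift is in practical training.

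\appendix
\section{Theoretical Results and Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:drift}}

We condition on $\Fk$ and drop the index $k$. Write $G=G(s)$ and $f=\lambda_ss$, where $\lambda_s=b/G\le\lambda$ for the saturating spring and $\lambda_s=\lambda$ for the linear one. By \eqref{eq:V},
\begin{equation}\label{eq:split}
V_{k+1}-V_k=(Y_{k+1}-Y)+a\ip{u}{s_{k+1}-s}+a\ip{u-u_{k-1}}{s}+a\,(G(s_{k+1})-G).
\end{equation}

\emph{Step 1: the mean step.} By (R1),
\[
\E[Y_{k+1}-Y]\ge t\sum_{j=1}^2(q-2p_j)f_j-3t\|e\|.
\]
Also $\E[s_{k+1}-s]=t\bar s$, where $\bar s_j=-p_jf_j-q(f_1+f_2)-e_j+e_0$. Hence $\|\bar s\|\le6\|f\|+\sqrt3\|e\|$.

\emph{Step 2: the gain from noise.} We claim that
\begin{equation}\label{eq:gain}
\E\,G(s_{k+1})\ge G-t\|\bar s\|+N(G),\qquad N(r):=\frac{t^2\sigma_0^2}{4(r+t\sigma_0)}.
\end{equation}
Let $S=(s+t\bar s,\ell)\in\R^3$, $r=\|S\|>0$ and $\hat S=S/r$. One of the first two standard basis vectors, say $\mathbf e_j$, satisfies $\ip{\mathbf e_j}{\hat S}^2\le\frac12$. Averaging out the other two signs by Jensen's inequality gives $\E\,G(s_{k+1})\ge\E\|X\|$, where $X=S-t\nu_j\xi_j\mathbf e_j$. Now
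\[
\|X\|-\ip{\hat S}{X}\ \ge\ \frac{\|X\|^2-\ip{\hat S}{X}^2}{2\|X\|}\ \ge\ \frac{t^2\nu_j^2}{4(r+t\nu_j)}\ \ge\ N(r),
\]
and $\E\ip{\hat S}{X}=r$. So $\E\,G(s_{k+1})\ge r+N(r)$. The map $r\mapsto r+N(r)$ is $1$-Lipschitz on $(0,\infty)$, and $|r-G|\le t\|\bar s\|$. This proves \eqref{eq:gain}.

Since $\|u\|\le\sqrt2$ and $6a(1+\sqrt2)\le\frac18$, Steps 1 and 2 turn \eqref{eq:split} into
\begin{equation}\label{eq:mid}
\E[V_{k+1}-V_k]\ge t\sum_j(q-2p_j)f_j-\tfrac t8\|f\|-4t\|e\|+a\ip{u-u_{k-1}}{s}+aN(G).
\end{equation}

\emph{Step 3: the three kinds of coordinates.} We always have $(q-2p_j)f_j\ge\frac14|f_j|-5|f_j|$.
\begin{itemize}[noitemsep]
\item If $j$ is settled, then $(q-2p_j)f_j\ge\frac14|f_j|$ by (R3), and $(u_j-u_{k-1,j})s_j\ge0$ by (R2).
\item If $|s_j|\le\delta$, then $|f_j|\le\lambda\delta$ and $(u_j-u_{k-1,j})s_j\ge-\delta$.
\item Otherwise we call $j$ \emph{lagging}. Then (R2) gives $(u_j-u_{k-1,j})s_j\ge\rho|s_j|/20$.
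\end{itemize}
Using $|f_1|+|f_2|\ge\|f\|$ in \eqref{eq:mid}, we obtain
\[
\E[V_{k+1}-V_k]\ge A_1+A_2-t(4\|e\|+10\lambda\delta)-\delta,
\]
where
\[
A_1=\tfrac a2N(G)+\sum_{j\text{ lagging}}\Big(\frac{a\rho}{20}-5t\lambda_s\Big)|s_j|,\qquad A_2=\tfrac a2N(G)+\tfrac t8\|f\|.
\]

\emph{Step 4: $A_1\ge0$.} This is clear if $t\lambda_s\le a\rho/100=\rho/12800$, which covers the linear spring. Otherwise the spring is saturating and $G/t<100b/(a\rho)$. The sum in $A_1$ is then at least $-5\sqrt2\,t\|f\|\ge-8tb$. Since $b/a\le\sigma_0\sqrt\rho/128$,
\[
\frac{64b}{a}\Big(\frac Gt+\sigma_0\Big)\le\frac{6400b^2}{a^2\rho}+\frac{64b\sigma_0}{a}\le0.4\sigma_0^2+0.5\sigma_0^2\le\sigma_0^2 .
\]
This is equivalent to $\frac a2N(G)\ge8tb$, so $A_1\ge0$.

\emph{Step 5: $A_2\ge tb/16-4b^3/(\lambda\sigma_0^2)$.} If $\|s\|\ge\ell$, then $\|f\|\ge b/2$ for both springs, and the claim follows. If $\|s\|<\ell$, then $G\le2\ell$ and
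\[
\tfrac a2N(G)\ge\min\Big\{\frac{at\sigma_0}{16},\ \frac{at^2\sigma_0^2}{32\ell}\Big\}.
\]
The first entry is at least $tb/16$ because $b\le a\sigma_0$. By completing the square, the second is at least
\[
\frac{tb}{16}-\frac{b^2\ell}{32a\sigma_0^2}=\frac{tb}{16}-\frac{4b^3}{\lambda\sigma_0^2}.
\]
Steps 3--5 prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:real}}

\emph{Step 1: the function.} Every term of $F$ is nonnegative, vanishes at $0$, and is convex, since $\Psi$ is convex and nondecreasing. In each copy put $\chi_0=0$ and
\[
\chi_j=\Psi'\big(s_j/\delta+\omega(r_j/\delta)\big)\ \ (j=1,2),\qquad h_j=\frac{h(1+3\chi_j)}{\sqrt{1+\|r_j\|^2/\delta^2}}\ \ (j=0,1,2).
\]
Let $I_j$, $\one_j$ and $\omega_j$ denote the identity, the vector $\one$ and the vector $\nabla\omega(r_j/\delta)$, each placed on block $j$. Differentiating \eqref{eq:H} twice gives
\begin{equation}\label{eq:hess}
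\nabla^2H=\nabla_y^2\varphi(s)+\sum_{j=0}^2h_j\big(I_j-\one_j\one_j^T-\omega_j\omega_j^T\big)+3h\sum_{j=1}^2\Psi_j''\,(\nabla s_j+\omega_j)(\nabla s_j+\omega_j)^T,
\end{equation}
with $\Psi_j''\in[0,2]$. The Gram matrix of $\nabla s_1,\nabla s_2$ has norm $3$, and that of the two vectors $\nabla s_j+\omega_j$ has norm at most $4$. The three terms therefore have norms at most $3h$, $4h$ and $24h$. The Hessian of $F$ is the block diagonal matrix of the $\nabla^2H(y^i)$ plus $\nabla^2\psi\preceq\mu_\psi I$. Hence $\nabla^2F\preceq32hI=LI$. The variance is read off from \eqref{eq:sample}.

Let $\Lambda_j=h_j+\mu_\psi(w)$. Each copy is updated by $y\leftarrow y-\eta\Dh^{-1}\hat g$, where the blocks of $\hat g$ are
\begin{equation}\label{eq:grad}
\begin{aligned}
\hat g_j&=(f_j+3h\delta\chi_j+\mu_\psi x_j+\sigma_1\xi_j)\one+\Lambda_jr_j\qquad(j=1,2),\\
\hat g_0&=(-f_1-f_2-3h\delta(\chi_1+\chi_2)+\mu_\psi z)\one+\Lambda_0r_0 .
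\end{aligned}
\end{equation}

\emph{Step 2: regular points.} Let $o(w)$ be $\sqrt m$ times the largest difference between two entries of the same block of any $y^i$. Call $w$ \emph{regular} if $o(w)\le\delta/10$. At a regular point, $\|r_j\|\le\sqrt m\|r_j\|_\infty\le\delta/10$. So $\chi_1,\chi_2$ are signals as in (R2), and
\[
0.99\le\frac{\Lambda_j}{h(1+3\chi_j)}\le1.01 .
\]
Moreover, the entries of $\one_j$, $\omega_j$, $\nabla s_j$ and $w/\sqrt{\|w\|^2+R_0^2}$ are at most $2/\sqrt m$ in absolute value. Let $\Lambda(w)$ be the vector that equals $\Lambda_j$ on block $j$ of each copy. By \eqref{eq:hess},
\begin{equation}\label{eq:E}
\nabla^2F(w)=\operatorname{diag}(\Lambda(w))+E,\qquad|E_{il}|\le Ch/m .
\end{equation}
For a tolerance $\epsilon\le h/100$ chosen below, let $\tau$ be the first $k$ with $\|v_k-\Lambda(w_k)\|_\infty>\epsilon$.

\emph{Step 3: the preconditioner.} Suppose that $k<\tau$ and that $w_0,\dots,w_k$ are regular. Define $u_k$ by (R2) with $\rho_k'=\rho_k$, and set $u_{k,0}=0$. For $l\le k$, each entry of $v_l$ on block $j$ is within $5\%$ of $h(1+3\chi_{l,j})$. A weighted mean is at most the corresponding root mean square, and $(1+3\chi)^2\le1+15\chi$ on $[0,1]$. So for both (M1) and (M2), each entry $D_{k,i}$ on block $j$ satisfies
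\begin{equation}\label{eq:D}
0.95\,(1+3u_{k,j})\le D_{k,i}/h\le1.05\sqrt{1+15u_{k,j}} .
\end{equation}
In particular, truncation at $\alpha\le0.8h$ is inactive, and the entries of $P=h\Dh_k^{-1}$ lie in $[\frac15,1.06]$.

Let $q,p_1,p_2$ be the means of these entries over blocks $0,1,2$. Then $q\in[0.95,1.06]$. If $j$ is settled with $s_j>0$, then $u_{k,j}\ge\frac{19}{20}$, and \eqref{eq:D} gives $p_j\le0.28$. If $j$ is settled with $s_j<0$, then $u_{k,j}\le\frac1{20}$ and $p_j\ge0.71$. This proves (R3).

Taking the inner product of the update with $\one$ on each block and using \eqref{eq:grad} gives (R1), with $t=\eta_k/h$, $\nu_j=p_j\sigma_1$, $\nu_0=0$ and
\begin{align*}
e_j&=p_j(\mu_\psi x_j+3h\delta\chi_j)+\Lambda_j\ip{\one}{Pr_j},\\
e_0&=q(\mu_\psi z-3h\delta(\chi_1+\chi_2))+\Lambda_0\ip{\one}{Pr_0}.
\end{align*}
Since $|\Lambda_j\ip{\one}{Pr_j}|\le h\delta$, we get $\|e\|\le2\mu_\psi\|y\|+20h\delta$. For $k\ge\tau$ the stopped run has $t_k=0$, so $p,q,e$ can be assigned any values that meet the requirements.

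\emph{Step 4: the iterates stay regular.} Under the hypothesis of Step 3,
\[
\|w_{k+1}\|\le\|w_k\|+2(\bar\eta/h)(L\|w_k\|+2\sigma_1).
\]
Up to time $T$, this bounds $\|w_k\|$ by some $B$. By \eqref{eq:grad}, it also bounds $\sqrt m\|\hat g\|_\infty$ by some $M$. Neither $B$ nor $M$ depends on $m$, $\epsilon$ or the rule.

Let $i,l$ be coordinates of the same block $j$. By the triangle inequality $|D_{k,i}-D_{k,l}|\le2\epsilon$, so $|P_{ii}-P_{ll}|\le3\epsilon/h$. By \eqref{eq:grad}, the difference $y_i-y_l$ is updated to
\[
(1-tP_{ii}\Lambda_j)(y_i-y_l)-t(P_{ii}-P_{ll})(\hat g)_l ,
\]
where $0\le tP_{ii}\Lambda_j\le5\bar\eta$. Therefore
\[
o(w_{k+1})\le\max\{1,5\bar\eta-1\}\,o(w_k)+3\bar\eta M\epsilon/h^2,\qquad o(w_0)=0 .
\]
For a small enough $\epsilon$, independent of $m$, induction shows that $w_k$ is regular for all $k\le\min\{\tau,T\}$.

\emph{Step 5: the probability of stopping.} At a regular point, \eqref{eq:E} shows that the $i$th entry of $\zeta\odot\nabla^2F(w)\zeta$ differs from that of $\Lambda(w)$ by $|\sum_lE_{il}\zeta_l|$. Also $\sum_lE_{il}^2\le Cnh^2/m$. By Hoeffding's inequality, the difference exceeds $\epsilon$ with probability at most $2\exp(-cm\epsilon^2/(nh^2))$. Clipping to $[-L,L]$ cannot increase it. A union bound over the $3mn$ coordinates, the probes and the $T$ steps gives $\Pr(\tau<T)\le\pi$ for large $m$.

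With exact diagonals, symmetry shows that $v_k$ is constant on each block when all $r_j=0$. Hence all $r_j$ remain zero, whatever the learning rates. By \eqref{eq:E}, $\|v_k-\Lambda(w_k)\|_\infty\le h/100$ once $m$ is a large absolute constant. Step 3 then applies for every $k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We may condition on the seed of the rule. The run then has finitely many outcomes, so all expectations are finite.

\emph{Methods (M1) and (M2).} Take $n=1$, the saturating spring, $\lambda=h$, $\sigma_1=\sigma/6$ and $\sigma_0=\sigma_1/5$. Set
\begin{equation}\label{eq:par}
b=\min\Big\{\Big(\frac{\lambda\sigma_0^2R_0}{16T}\Big)^{1/3},\ \frac{\sigma_0\sqrt\rho}{2^{14}},\ hR_0\Big\},\qquad\gamma=\frac b{256},\qquad\delta=\min\Big\{\frac b{3000h},\frac{R_0}{4T}\Big\}.
\end{equation}
Then $\mu_\psi\le\gamma/R_0\le h/100$, so Lemma~\ref{lem:real} applies. Start at $x_1=x_2=z=R_0$ with all $r_j=0$. We have $F(w_0)=\psi(w_0)$ and $F\ge\psi$. Hence $F(w)\le F(w_0)$ implies $\|w\|\le\|w_0\|=\sqrt3R_0\le R$. Both assumptions hold, with $w^*=0$ and $F^*=0$.

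Since $\mu_\psi(w)\|w\|\le\gamma$, the stopped run satisfies
\begin{equation}\label{eq:small}
4\|e_k\|+10\lambda\delta\le8\gamma+90h\delta\le\frac b{16},\qquad\frac{4b^3}{\lambda\sigma_0^2}+\delta\le\frac{R_0}{2T}.
\end{equation}
Lemma~\ref{lem:drift} gives $\E V_T\ge V_0-R_0/2=9R_0/2$. On the other hand, $|Y|\le3\|w\|$, $\|s\|\le\sqrt3\|w\|$ and $G(s)-\ell\le\|s\|$, so
\begin{equation}\label{eq:Vw}
V_k\le4\|\tilde w_k\|.
\end{equation}
Thus $\E\|\tilde w_T\|\ge9R_0/8$. Taking $\pi=R_0/(8B)$ gives $\E\|w_T\|\ge\E\|\tilde w_T\|-\pi B\ge R_0$. With exact diagonals $\tilde w_T=w_T$, and no bound on $\eta_k$ is used. Finally, $\psi$ is a convex increasing function of $\|w\|$, so
\[
\E F(w_T)\ge\E\psi(w_T)\ge(\sqrt2-1)\gamma R_0\ge c\,bR .
\]
By \eqref{eq:par}, this is the stated bound.

\emph{Method (M3).} Keep the same parameters and initial values. Let $w=(z,x_1,x_2)\in\R^3$ and $F=\varphi(s)+\psi(w)$, which satisfies Assumption~\ref{as:F} as above. Put $\chi_j=\Psi'(s_j/\delta)$ and use the stochastic gradient
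\[
g=\nabla F(w)+\sigma_1\big(\xi_0,\ (1+3\chi_1)\xi_1,\ (1+3\chi_2)\xi_2\big).
\]
Its variance is at most $33\sigma_1^2\le\sigma^2$. Each partial derivative of $F$ is at most $2b\le\sigma_1/100$ in absolute value. Hence $|g_j|$ is within $1\%$ of $\sigma_1(1+3\chi_j)$, where $\chi_0=0$.

Define $u_k$ by (R2) with $\rho_k'=\rho_{k+1}$. The signals vanish at $w_0$, so \eqref{eq:D} holds with $\sigma_1$ in place of $h$ and $u_{k-1}$ in place of $u_k$. Truncation at $\alpha\le\sigma/7$ is inactive. Let $t_k=\eta_k/\sigma_1$, and let $q,p_1,p_2$ be the entries of $\sigma_1\Dh_k^{-1}$. As in Step 3 above, the run is a ratchet, now with $\|e_k\|\le2\gamma$. Then \eqref{eq:small} holds, and the rest of the proof applies without stopping. \qed

\subsection{Proof of Theorem~\ref{thm:hull}}

Use $n$ copies with the linear spring and
\[
\lambda=h\min\Big\{1,\frac{\rho}{12800\bar\eta}\Big\},\qquad\sigma_1=\min\{\sigma/2,\ \lambda R_0\},\qquad\sigma_0=\sigma_1/5 .
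\]
Then $t_k\lambda\le\rho/12800$. Choose $b,\gamma,\delta$ by \eqref{eq:par} and start every copy as before. Both assumptions hold by the same argument. We work with the stopped run, and bars denote means over the copies.

\emph{The potential.} The root mean square of the $\|y^i\|$ is $\|w\|$. So the root mean square of the $\|e_k^i\|$ is at most $2\gamma+20h\delta$, and \eqref{eq:small} holds on average over the copies. By Lemma~\ref{lem:drift},
\[
\bar V_k\ge\tfrac92R_0+M_k\quad(k\le T),\qquad M_k=\sum_{l<k}\big(\bar V_{l+1}-\E[\bar V_{l+1}\mid\mathcal F_l]\big).
\]
Given $\mathcal F_l$, the variables $V^i_{l+1}$ are independent, and each ranges over an interval of length at most $C\bar\eta\sigma_1/h$. Hence $\E M_T^2\le CT\bar\eta^2\sigma_1^2/(h^2n)$. By Doob's inequality, we can fix $n$ so that $\max_{k\le T}|M_k|\le R_0/2$ with probability at least $0.995$. We then fix $m$ so that $\Pr(\tau<T)\le0.005$.

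\emph{The springs.} By (R1), $s^i_{k+1}=(I-t_k\lambda A^i_k)s_k^i-t_k\theta_k^i$. Here $A_k^i=\operatorname{diag}(p_1,p_2)+q\mathbf 1\mathbf 1^T$ is symmetric with eigenvalues in $[\frac15,6]$, and $\|\theta_k^i\|\le3\sigma_1+2\|e_k^i\|$. Let $S_k$ be the root mean square of the $\|s_k^i\|$. Since $2\gamma+20h\delta\le\sigma_1/2$, Minkowski's inequality gives
\[
S_{k+1}\le(1-t_k\lambda/5)S_k+4t_k\sigma_1,\qquad S_0=0 .
\]
Thus $S_k\le20\sigma_1/\lambda\le20R_0$, and $\bar V_k-\bar Y_k\le a(1+\sqrt2)S_k\le R_0/2$.

\emph{Conclusion.} With probability at least $0.99$, the run is not stopped before $T$ and $\bar Y_k\ge3R_0$ for all $k\le T$. The function $\bar Y$ is linear in $w$ with norm $3$. So every $w$ in the convex hull of the iterates has $\|w\|\ge R_0$, and hence $F(w)\ge(\sqrt2-1)\gamma R_0$. Since $\lambda$ and $\sigma_0$ do not depend on $T$, \eqref{eq:par} shows that this is at least $c'T^{-1/3}$. \qed

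\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\eta=\alpha t$, so that $t\le1/(2L)$. Let $\Delta_k=F(w_k)-F^*$ and $\theta_k=g_k-\nabla F(w_k)$.

\emph{Part 1.} Let $Q_k=\alpha\nabla F(w_k)^T\Dh_k^{-1}\nabla F(w_k)$. Then $Q_k\ge\|\nabla F(w_k)\|^2/\kappa$ and $Q_k\ge\|\alpha\Dh_k^{-1}\nabla F(w_k)\|^2$. Smoothness gives
\begin{equation}\label{eq:desc}
\Delta_{k+1}\le\Delta_k-\tfrac t2Q_k+m_k+Lt^2\|\theta_k\|^2,\qquad m_k=-t\ip{\alpha\Dh_k^{-1}\nabla F(w_k)}{\theta_k}.
\end{equation}
The $m_k$ are martingale differences with $\E m_k^2\le t^2\sigma^2\E Q_k$. Put $\nu=TLt^2\sigma^2$. Summing \eqref{eq:desc} gives
\[
\E\Delta_T\le\Delta_0+\nu,\qquad t\sum_{k<T}\E Q_k\le2(\Delta_0+\nu).
\]
We claim that
\begin{equation}\label{eq:claim}
\E\Delta_T\le\frac{8\kappa R^2}{tT}+4\nu .
\end{equation}
This is immediate if $\Delta_0\le\nu$. It is also immediate if $TLt<\frac12$, because $\Delta_0\le LR^2/2$. So assume that $\Delta_0>\nu$ and $t\sigma^2\le2\nu$.

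The sum $M_k=\sum_{l<k}m_l$ satisfies $\E M_k^2\le4t\sigma^2\Delta_0$. Using \eqref{eq:desc} and $(x-\Delta_0)_+\le x^2/(4\Delta_0)$, we get
\[
\E(\Delta_k-2\Delta_0)_+\le\nu+\E(M_k-\Delta_0)_+\le\nu+t\sigma^2\le3\nu .
\]
Convexity and Assumption~\ref{as:F} give $\|w_k-w^*\|\le R\max\{1,\Delta_k/\Delta_0\}$. Hence
\[
\|\nabla F(w_k)\|\ge\frac{\min\{\Delta_k,\Delta_0\}}R\ge\frac{\Delta_k-(\Delta_k-2\Delta_0)_+}{2R},
\]
and $\E Q_k\ge(\E\Delta_k-3\nu)_+^2/(4\kappa R^2)$. By \eqref{eq:desc}, the numbers $d_k=\E\Delta_k-3\nu-k\nu/T$ satisfy
\[
d_{k+1}\le d_k-\frac{t\,(d_k)_+^2}{8\kappa R^2}.
\]
If $d_T>0$, then all $d_k$ are positive and $1/d_{k+1}\ge1/d_k+t/(8\kappa R^2)$. In every case $d_T\le8\kappa R^2/(tT)$, which is \eqref{eq:claim}. Substituting the value of $t$ proves Part 1.

\emph{Part 2.} Let $A_k=\E\|w_k-w^*\|^2_{\Dh_k}$. Expand the square, and use convexity and $\|\nabla F(w_k)\|^2\le2L\Delta_k$. This gives
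\begin{equation}\label{eq:fejer}
\frac{A_{k+1}}{1+\vartheta}\le A_k-2\eta\E\Delta_k+\frac{\eta^2}{\alpha}(2L\E\Delta_k+\sigma^2)\le A_k-\eta\E\Delta_k+\eta t\sigma^2 .
\end{equation}
Multiply by $(1+\vartheta)^{-k}$ and sum over $k<K$. Each weight is at least $1/3$, and $A_0\le\Gamma R^2$. Hence $\E\Delta_J\le3\kappa R^2/(tK)+t\sigma^2$. Substituting the value of $t$ proves Part 2. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Let $A=(L\sigma^2R^4/T)^{1/3}$. The condition on $T$ gives $LR^2/T\le A\le\min\{LR^2,\sigma^2/L\}$. The lower bound now follows from Theorem~\ref{thm:lower}.

For the upper bound, $\|v_k\|_\infty\le L$ gives $\kappa=40$. It also gives $\Dh_{k+1}\preceq(1+\kappa^2\rho)\Dh_k$ for both (M1) and (M2). The rules of Theorem~\ref{thm:upper} are admissible and bounded by $1$. The first has error $O(A)$. The second has $K\ge1/(\kappa^2\rho)$, and hence error $O(LR^2\rho+\sigma R\sqrt\rho)$. We use it only when $\sigma R\sqrt\rho\le A\le\sigma^2/L$, and then $LR^2\rho\le\sigma R\sqrt\rho$. \qed

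\subsection{Proof of Theorem~\ref{thm:sc}}

Take $n=1$, the saturating spring, $\psi(w)=\frac\mu2\|w\|^2$ and $w_0=0$. The value of $R_0$ plays no role here. Set
\[
\lambda=h,\qquad\sigma_1=\sigma/2,\qquad\sigma_0=\sigma_1/5,\qquad t=\eta/h,\qquad b=2^{-14}\sigma_0\sqrt{\min\{\eta,\rho\}} .
\]
Then $4b^3/(\lambda\sigma_0^2)\le tb/64$. Choose $\delta$ so small that $90th\delta+\delta\le tb/64$, and take $\pi\le\frac14$. Lemmas \ref{lem:drift} and \ref{lem:real} give, for $k<T$,
\[
\E[V_{k+1}-V_k]\ge\frac{tb}{16}\Pr(k<\tau)-8\mu t\,\E\|\tilde w_k\|-\frac{tb}{32}\ge\frac{tb}{64}-8\mu t\,\E\|\tilde w_k\| .
\]
Let $U=\frac1T\sum_{k<T}\E\|\tilde w_k\|$. Since $V_0=0$, summing and using \eqref{eq:Vw} gives
\[
4\,\E\|\tilde w_K\|+8\mu tTU\ge\frac{Ktb}{64}\qquad(0\le K<T).
\]
Now average over $K$. Since $T\ge2$ and $\mu tT\ge1$, we get $12\mu tTU\ge Ttb/256$, that is, $U\ge b/(3072\mu)$. Taking also $\pi\le b/(6144\mu B)$ gives $\frac1T\sum_{k<T}\E\|w_k\|\ge b/(6144\mu)$. The inequality $F(w)-F^*\ge\frac\mu2\|w\|^2$ and Jensen's inequality then bound the average gap below by $cb^2/\mu$, as claimed. \qed

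\end{document}
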